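# Exact solvers for Volterra subdiffusion equations with graded time steps: near-quadratic lower bounds and a mesh that avoids them

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a uniform mesh, the $L1$ matrix of the Caputo derivative of order $\beta\in(0,1)$ is Toeplitz and can be applied exactly by fast Fourier transforms. We ask whether any comparable structure exists on the graded mesh $t_k=T(k/M)^r$. For all rational $\beta$ and all rational $r>1$ with $r\ne2$, we prove that every exact arithmetic program that applies this matrix, or solves the all-at-once system, needs $\Omega(M^2/\log^3M)$ operations, even with free precomputation. For the optimal grading $r=(2-\beta)/\beta$ and all but countably many $\beta$, the least number of parameters in an exact rational representation of the matrix is $(3/\pi^2+o(1))M^2$. These bounds do not cover approximation to a fixed tolerance. We then construct a piecewise geometric mesh that has the convergence order of the graded mesh under the usual dissipativity and regularity assumptions. On it, the all-at-once system with $N$ spatial unknowns is solved in exact arithmetic by $\mathcal O(NM\log M)$ operations and $M$ spatial solves in $\lceil\log_2M\rceil+1$ parallel rounds, after a setup that is independent of $N$.

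## 1. Introduction

Transport in porous, polymeric and other disordered media is often slower than Fick's law predicts. It is then modelled by equations with memory [1]. A standard example is

$$
\int_0^t\frac{(t-s)^{-\beta}}{\Gamma(1-\beta)}\,\partial_su(x,s)\,ds=\kappa\Delta u(x,t)+f(x,t),\qquad (x,t)\in\Omega\times(0,T],
\tag{1.1}
$$

with $0<\beta<1$, $\kappa>0$, homogeneous Dirichlet conditions and a given initial value.

Solutions of Eq. (1.1) typically behave like $t^\beta$ near $t=0$. Stynes et al. [2] showed that the $L1$ scheme on the graded mesh

$$
t_k=T(k/M)^r,\qquad 0\le k\le M,\quad r\ge1,
\tag{1.2}
$$

has maximum temporal error $\mathcal O(M^{-\min\{r\beta,2-\beta\}})$. The full order is therefore reached at $r=(2-\beta)/\beta$. Liao et al. [3] and Kopteva [4] extended this analysis.

Direct evaluation of the memory term costs $\mathcal O(M^2)$ operations per spatial unknown. On a uniform mesh this term is a convolution. Hairer et al. [5] and Ke et al. [6] used fast Fourier transforms (FFTs) to reduce the cost to $\mathcal O(M\log^2M)$ without changing the discrete solution. The same Toeplitz structure underlies the parallel-in-time (PinT) preconditioners of Gu and Wu [7] and of Lin et al. [8]. On graded meshes, the fast methods known to us approximate the kernel, by sums of exponentials [9], interval clustering [10] or hierarchical matrices [11]. Their cost depends on a tolerance.

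Zhao, Gu and Ostermann [12] retained part of the Toeplitz structure by joining a graded mesh to a uniform one. They motivated this by stating, without proof, that the storage of a fully graded all-at-once system cannot be reduced. Two questions follow. Does the graded matrix have some other exact structure? If it does not, must one choose between an exact fast solver and the full order of the $L1$ scheme?

We obtain the following answers.

* Let $\beta$ and $r$ be rational. For $r=1$ and $r=2$, the matrix has an exact representation with $\mathcal O(M)$ parameters. For every other $r\geq 1$, a rational representation of degree polynomial in $M$ needs $\Omega(M^2/\log^3M)$ parameters, and an exact program needs as many operations (Theorem 3.1). The two exponents tested in [12], $r=2$ and $r=3$, thus fall on opposite sides.
* For $r=(2-\beta)/\beta$ and all but countably many $\beta$, the least number of parameters is $3M^2/\pi^2+\mathcal O(M\log M)$. For a scalar equation, forward substitution is then optimal among exact programs up to a constant factor (Theorem 3.2).
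* Changing each node of (1.2) by a bounded factor removes the obstruction. For dissipative problems with the usual regularity, the error bound is retained (Theorem 4.1). The whole system has an exact PinT solver with $\mathcal O(M\log M)$ operations per spatial unknown, apart from setup and spatial solves (Theorem 4.2).

To our knowledge, these are the first superlinear lower bounds for the graded $L1$ matrix, and the first exact quasi-linear solver for the unmodified $L1$ scheme on a mesh that gives the full order uniformly in time.

The lower bounds use two principles from algebraic complexity theory: the transcendence degree method [13] and the dimension argument of Shoup and Smolensky [14]. Hardness caused by independent radicals was studied by von zur Gathen and Strassen [15], and by Lokam [16] for matrices filled with square roots of distinct primes. Our task is to find such independence among the $L1$ weights. The solver draws on the use of logarithmic grids to turn homogeneous kernels into convolutions [17], and on the diagonalization technique of Maday and Rønquist [18]; see also [19].

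Section 2 sets up the system and the model of computation. Section 3 proves the lower bounds. Section 4 introduces the new mesh and its solver, and Section 5 treats the semilinear problem. Section 6 concludes.

## 2. The all-at-once system

### 2.1. The time-stepping scheme

A spatial discretization of Eq. (1.1) gives

$$
\partial_t^\beta\boldsymbol u(t)=B\boldsymbol u(t)+\boldsymbol f(t),\qquad \boldsymbol u(0)=\boldsymbol u^0,
\tag{2.1}
$$

where $\partial_t^\beta$ is the Volterra operator in (1.1). Unless stated otherwise, $B$ may be any $N\times N$ matrix.

Let $0=t_0<\dots<t_M=T$, $\tau_j=t_j-t_{j-1}$ and $\gamma=1-\beta$. For $1\le j\le k$, the $L1$ weights are

$$
a_{kj}=\frac1{\tau_j}\int_{t_{j-1}}^{t_j}\frac{(t_k-s)^{-\beta}}{\Gamma(1-\beta)}\,ds
=\frac{(t_k-t_{j-1})^\gamma-(t_k-t_j)^\gamma}{\Gamma(2-\beta)\,\tau_j}.
\tag{2.2}
$$

We put $a_{kj}=0$ for $j>k$. The scheme reads

$$
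\sum_{j=1}^ka_{kj}(\boldsymbol u^j-\boldsymbol u^{j-1})=B\boldsymbol u^k+\boldsymbol f(t_k),\qquad 1\le k\le M.
\tag{2.3}
$$

Collecting all time levels gives

$$
\mathcal M\boldsymbol u=\boldsymbol b,\qquad \mathcal M=A\otimes I_N-I_M\otimes B,\qquad A_{kj}=a_{kj}-a_{k,j+1},
\tag{2.4}
$$

with $\boldsymbol b^k=\boldsymbol f(t_k)+a_{k1}\boldsymbol u^0$.

### 2.2. Exact programs and storage formats

A *program* is a finite sequence of operations $+,-,\times,\div$. Its operands are inputs, earlier results or arbitrary complex constants. The constants may depend on $\beta$, the mesh and $B$, and computing them costs nothing. The program *computes* a matrix $X$ if its outputs, as rational functions of the input vector $\boldsymbol x$, are the entries of $X\boldsymbol x$.

Let $L(\mathcal M)$ be the least number of operations in a program that computes either $\mathcal M$ or $\mathcal M^{-1}$. Taking $N=1$ and $B=0$ covers multiplication by $A$.

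A *format* with $S$ parameters and degree $D\ge1$ is a map $\Phi(z)=P(z)/Q(z)$. Here $Q\neq0$ and the entries of the matrix $P$ are polynomials in $z_1,\dots,z_S$ with rational coefficients and degree at most $D$ in each variable. The format *represents* $X$ if $X$ lies in the closure of

$$
\{\Phi(z):z\in\mathbb C^S,\ Q(z)\ne0\}.
$$

Toeplitz, Hankel, Cauchy-like, sparse, low-rank and hierarchical representations are formats of degree polynomial in $M$. A bounded number of sums, products, entrywise products and inversions preserves this property.

**Lemma 2.1.** *The matrix $A$ is represented by a format of degree $1$ with $2L(\mathcal M)+1$ parameters.*

**Proof.** Differentiate a shortest program at an input where no division by zero occurs. For an operation with operands $v',v''$ and result $v$, we get $dv=z'\,dv'+z''\,dv''$ with two complex numbers $z',z''$. Regard these $2L(\mathcal M)$ numbers as variables attached to the edges of the acyclic graph of the program. The Jacobian becomes a polynomial matrix $\Psi(z)$. Each of its entries is a sum, over the paths from an input to an output, of products of edge variables. At the original value of $z$, it equals $\mathcal M$ or $\mathcal M^{-1}$.

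A path through an edge $e$ splits into a path ending at its tail and a path starting at its head. Hence $\Psi$ is affine in $z_e$, with a coefficient matrix of rank at most one. Every minor of $\Psi$ is therefore affine in $z_e$. It follows that either $\Psi$ or $\operatorname{adj}\Psi/\det\Psi$ is a format of degree $1$ representing $\mathcal M$.

The rows and columns belonging to the first spatial unknown form the matrix $A-B_{11}I_M$. One more parameter removes the shift. $\Box$

The next lemma contains the two principles taken from [13, 14].

**Lemma 2.2.** *Let $K\subset\mathbb C$ be a field, and let $y_1,\dots,y_R$ be linear forms in the entries of a matrix, with coefficients in $K$. Suppose that $X$ is represented by a format with $S$ parameters and degree $D$.*

*(i) If the $2^R$ numbers $\prod_{i\in I}y_i(X)$, $I\subset\{1,\dots,R\}$, are linearly independent over $K$, then $(RD+1)^S\ge2^R$.*

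*(ii) If $y_1(X),\dots,y_R(X)$ are algebraically independent over $K$, then $S\ge R$.*

**Proof.** (i) The polynomials $Q^{R-|I|}\prod_{i\in I}y_i(P)\in K[z]$ have degree at most $RD$ in each variable. They lie in a space of dimension $(RD+1)^S$. If this is less than $2^R$, they satisfy a nontrivial linear relation over $K$. Dividing by $Q^R$ and letting $\Phi(z)$ tend to $X$ gives a relation among the products, a contradiction.

(ii) If $R>S$, the functions $y_i(\Phi)\in K(z_1,\dots,z_S)$ satisfy a nonzero polynomial relation over $K$. By continuity, so do the numbers $y_i(X)$. $\Box$

## 3. Two lower bounds on the graded mesh

In this section the mesh is (1.2). Put

$$
\widehat A=\Gamma(2-\beta)\,t_1^\beta A,\qquad K=\mathbb Q(2^r,3^r,\dots,M^r)\subset\mathbb R .
$$

A format for $A$ with $S$ parameters gives one for $\widehat A$ with $S+1$ parameters and the same degree.

Apply $A$ to the nodal values of $\max\{t-t_j,0\}$. By (2.2), the resulting sum telescopes, and we obtain

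$$
y_{jk}:=\sum_{\ell=j+1}^k(\ell^r-j^r)\,\widehat A_{k\ell}=(k^r-j^r)^\gamma,\qquad 0\le j<k\le M.
\tag{3.1}
$$

Thus each $y_{jk}$ is the value at $\widehat A$ of a linear form over $K$. It remains to show that many of these numbers are independent.

### 3.1. Rational grading exponents

We first select many differences of powers, each of which brings a new prime factor.

**Lemma 3.1.** *Let $m\ge3$ be an integer. There are $c>0$ and $M_*$, depending only on $m$, with the following property. For $M\ge M_*$ there exist $R\ge cM^2/\log^2M$ coprime pairs $1\le j_i<k_i\le M$ and primes $p_i>\max\{M,m\}$ such that, with $n_i=k_i^m-j_i^m$:*

*(i) $k_i/j_i$ is not a perfect power of a rational number;*

*(ii) $p_i$ divides $n_i$ exactly once;*

*(iii) $p_i$ does not divide $n_h$ for $h<i$.*

**Proof.** Let $M$ be large, and set

$$
Y=\frac{\eta M}{\log M},\qquad X=\frac{MY}{100},\qquad \eta=\frac1{5400m^2}.
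$$

Then $2M<X<M^2$. By the prime number theorem for arithmetic progressions, the number of primes $p\in(X,2X]$ with $p\equiv1\pmod m$ is asymptotic to $X/(\varphi(m)\log X)$, where $\varphi$ is Euler's function. This number is therefore at least

$$
\frac{X}{3m\log M}=\frac{\eta M^2}{300m\log^2M}.
\tag{3.2}
$$

For each such $p$, choose a residue $\zeta$ of multiplicative order $m$ modulo $p$. The lattice

$$
\Lambda_p=\{(j,k)\in\mathbb Z^2:k\equiv\zeta j\pmod p\}
$$

has determinant $p$, and $p$ divides $k^m-j^m$ at each of its points.

Discard $p$ if $\Lambda_p$ contains a nonzero vector $(j,k)$ of length at most $Y$. Such a vector has $k\ne\pm j$, because $\zeta\not\equiv\pm1$ and $Y<p$. This is where $m\ge3$ is used. Hence $0<|k^m-j^m|\le2M^m<X^m$, and the vector belongs to fewer than $m$ of our lattices. We discard at most $9mY^2$ primes, which is half of (3.2).

For a remaining prime, take a reduced basis $b_1,b_2$ of $\Lambda_p$. It satisfies $Y<|b_1|\le|b_2|$ and $|b_1||b_2|\le2p/\sqrt3$. Therefore

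$$
|b_2|\le 3X/Y=0.03M.
$$

There is a lattice point $w$ within distance $|b_2|$ of $(M/3,2M/3)$. The three points $w$, $w+b_1$, $w+b_2$ lie in the triangle $0<j<k<M$ and are not collinear. Two of them, $(j,k)$ and $(j',k')$, thus satisfy

$$
0<|kj'-k'j|<M^2<p^2.
\tag{3.3}
$$

Suppose that $p^2$ divides both $k^m-j^m$ and $k'^m-j'^m$. Then $k/j$ and $k'/j'$ are roots of $Z^m-1$ modulo $p^2$ that reduce to the same simple root $\zeta$ modulo $p$. By Hensel's lemma they agree modulo $p^2$, contrary to (3.3). So $p$ divides one of the two differences exactly once. Since $p>M$, this remains true after dividing the pair by its greatest common divisor. Assign the resulting coprime pair to $p$.

There are $\mathcal O(\sqrt M)$ perfect powers up to $M$, so only $\mathcal O(M)$ coprime pairs violate (i). Each pair is assigned to fewer than $m$ primes. After discarding these primes, a constant multiple of $M^2/\log^2M$ remain.

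Finally, choose a remaining prime $p_1$ with its pair, delete all primes dividing $n_1$, and repeat. Each step deletes fewer than $m$ primes, and the resulting list satisfies (iii). $\Box$

We also need a classical fact about real radicals [20], whose short proof we include.

**Lemma 3.2.** *Let $F\subset\mathbb R$ be a field.*

*(i) If $x>0$ and $e$ is the least positive integer with $x^e\in F$, then $Z^e-x^e$ is irreducible over $F$.*

*(ii) Let $x_1,\dots,x_n>0$ each have a positive integer power in $F$, and suppose that $x_i/x_h\notin F$ for $i\ne h$. Then they are linearly independent over $F$.*

**Proof.** A monic factor of degree $e'$ has a real constant term of modulus $x^{e'}$. Hence $x^{e'}\in F$, which proves (i). In particular, $x$ has trace zero over $F$ if $e>1$. Given a relation $\sum_ic_ix_i=0$, divide by $x_h$ and take the trace from $F(x_1,\dots,x_n)$ to $F$. This gives $c_h=0$. $\Box$

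**Theorem 3.1.** *Let $r\ge1$ be rational and $\beta\in(0,1)$.*

*(i) If $r\in\{1,2\}$, then $A$ is represented by a format of degree $2$ with $2M+1$ parameters.*

*If $r\notin\{1,2\}$, there are $c>0$ and $M_*$, depending only on $r$, such that the following hold for $M\ge M_*$.*

*(ii) For every rational $\beta$, each format with $S$ parameters and degree $D$ that represents $A$ satisfies*

$$
S+1\ge\frac{cM^2}{\log^2M\,\log(MD)}.
$$

*Moreover, for every $N$ and $B$,*

$$
L(\mathcal M)\ge\frac{cM^2}{\log^3M}.
$$

*(iii) For every $\beta$ outside a countable set depending only on $r$, both $S+1$ and $L(\mathcal M)$ are at least $cM^2/\log^2M$, whatever $D$, $N$ and $B$ are.*

**Proof.** (i) By (2.2), the entries of $\widehat A$ are linear combinations of the $y_{jk}$ with rational coefficients. We have $y_{jk}=(k-j)^\gamma$ for $r=1$, and $y_{jk}=(k-j)^\gamma(k+j)^\gamma$ for $r=2$. It suffices to store $n^\gamma$ for $n\le2M$ and one scale factor.

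For the other parts, write $r=m/d$ in lowest terms. Then $m\ge3$ and $d<m$. Take the pairs and primes of Lemma 3.1 and put $x_i=k_i^r-j_i^r\in K$. We claim that there are valuations $v_i:K^\times\to\mathbb Z$ with

$$
v_i(x_i)=1,\qquad v_i(x_h)=0\quad\text{for }h<i.
\tag{3.4}
$$

The field $K$ is generated by roots of the polynomials $Z^d-k^m$, $k\le M$. These are separable modulo $p_i$, so $p_i$ is unramified in $K$.

Let $\theta=(k_i/j_i)^r$. By Lemma 3.1(i), the least exponent $e\geq1$ with $\theta^e\in\mathbb Q$ is $d$. Lemma 3.2(i) shows that the minimal polynomial of $\theta$ is $Z^d-(k_i/j_i)^m$. Hence

$$
\operatorname{Norm}_{\mathbb Q(\theta)/\mathbb Q}(1-\theta)=-n_i/j_i^m .
$$

This number has positive $p_i$-adic valuation. Consequently, $1-\theta$ has positive valuation at some prime of $K$ above $p_i$. Let $v_i$ be the normalized valuation at that prime. Since $p_i$ is unramified, $v_i(p_i)=1$.

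As $x_i=j_i^r(\theta-1)$, we get $v_i(x_i)\ge1$. On the other hand, $x_h$ is an algebraic integer dividing $(k_h^r)^d-(j_h^r)^d=n_h$. Thus $0\le v_i(x_h)\le v_i(n_h)$ for every $h$. Lemma 3.1(ii) and (iii) now give (3.4).

(ii) Let $\gamma\in(0,1)$ be rational. Each product $\pi_I=\prod_{i\in I}x_i^\gamma$ has a positive integer power in $K$. Suppose that $\pi_I/\pi_{I'}\in K$ for some $I\ne I'$. Let $i$ be the largest index that lies in exactly one of the two sets. Then (3.4) gives

$$
v_i(\pi_I/\pi_{I'})=\pm\gamma\notin\mathbb Z,
$$

which is impossible. By Lemma 3.2(ii), the $2^R$ products are linearly independent over $K$. Eq. (3.1) and Lemma 2.2(i) yield

$$
(S+1)\log_2(RD+1)\ge R .
$$

Since $cM^2/\log^2M\le R\le M^2/2$, the first bound follows after decreasing $c$. The second follows from Lemma 2.1.

(iii) By (3.4), the $x_i$ are multiplicatively independent. Let $\Pi$ be a nonzero polynomial over $K$. Then $\gamma\mapsto\Pi(x_1^\gamma,\dots,x_R^\gamma)$ is a nontrivial combination of distinct exponentials, so it has at most countably many zeros. There are countably many choices of $M$ and $\Pi$. For $\gamma$ outside the union of these zero sets, Lemma 2.2(ii) gives $S+1\ge R$. Lemma 2.1 completes the proof. $\Box$

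**Remark 1.** For the hybrid mesh of [12], the leading block of the time matrix is a graded $L1$ matrix of order $M_0=\lceil rM/(2^r-1+r)\rceil$. This is a fixed fraction of $M$. Restricting a format to that block shows that (ii) and (iii) also hold for the hybrid system.

**Remark 2.** Some logarithmic loss in the bound on $S$ is unavoidable. For $r=3$, no prime factor of $k^3-j^3$ exceeds $3M^2$. Storing $p^\gamma$ for these primes gives a format with $\mathcal O(M^2/\log M)$ parameters.

### 3.2. The optimal grading

Except for countably many orders, we can determine the storage asymptotically. The number of coprime pairs $1\le j<k\le M$ is

$$
R_M=\sum_{k=2}^M\varphi(k)=\frac3{\pi^2}M^2+\mathcal O(M\log M).
$$

We regard the corresponding $y_{jk}$ as functions of $r$ and separate them by their branch points.

**Lemma 3.3.** *Let $\gamma(r)$ be either $(r-1)/(r+1)$ or a real irrational constant. For coprime $1\le j<k\le M$, the functions*

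$$
y_{jk}(r)=(k^r-j^r)^{\gamma(r)},\qquad r>1,
$$

*satisfy no nonzero polynomial relation whose coefficients are entire functions of $r$.*

**Proof.** Writing $k^r-j^r=k^r(1-(j/k)^r)$ shows that these functions extend analytically to $\operatorname{Re}r>0$. We use induction on the number of pairs occurring in a relation, the case of no pairs being trivial.

Choose the pair with the largest ratio $k/j$, and write the relation as

$$
\sum_{e=0}^E\Pi_e(r)\,y_{jk}(r)^e=0,
$$

where each $\Pi_e$ is a polynomial in the other functions, with entire coefficients.

Let $\iota=\sqrt{-1}$. The function $k^r-j^r$ has a simple zero at $r_*=2\pi\iota/\log(k/j)$. For a pair with a smaller ratio, the corresponding function does not vanish there. Continue the relation from the real axis through the right half-plane, $n$ times around a small circle about $r_*$, and back. This multiplies $y_{jk}$ by $\exp(2\pi\iota n\gamma(r))$ and leaves every $\Pi_e$ unchanged. Hence

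$$
\sum_{e=0}^E\Pi_e(r)\,y_{jk}(r)^e\exp(2\pi\iota ne\gamma(r))=0,\qquad n=0,\dots,E,\quad r>1.
$$

When $\gamma(r)$ is irrational, this is a nonsingular Vandermonde system, and all $\Pi_e(r)$ vanish. Such $r$ are dense in $(1,\infty)$, so every $\Pi_e$ vanishes identically. By induction, each is the zero polynomial. $\Box$

**Theorem 3.2.** *Let $S_{\min}$ be the least number of parameters in a format, of any degree, that represents $A$. Let $r=(2-\beta)/\beta$. For all $\beta\in(0,1)$ outside a countable set, and for all $M\geq2$, $N$ and $B$,*

$$
R_M-1\le S_{\min}\le R_M+2M,\qquad L(\mathcal M)\ge\tfrac12R_M-1.
\tag{3.5}
$$

*The same inequalities hold for each fixed irrational $\beta\in(0,1)$ and all but countably many $r>1$.*

**Proof.** For the optimal grading, $\gamma=(r-1)/(r+1)$. Both cases are thus covered by Lemma 3.3.

Suppose that, at some $r_0>1$, the $R_M$ numbers $y_{jk}(r_0)$ are algebraically dependent over $K$. After clearing denominators, the coefficients of the relation are values at $r_0$ of entire functions from the countable ring $\mathbb Z[2^r,\dots,M^r]$. These functions are not all zero. By Lemma 3.3, $r_0$ is a zero of one of countably many analytic functions, none of which vanishes identically.

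Taking the union over $M$ excludes only countably many $r_0$. For all others, (3.1) and Lemma 2.2(ii) give $S_{\min}+1\ge R_M$. Lemma 2.1 gives the bound on $L(\mathcal M)$.

For the upper bound, store $(1-x^r)^\gamma$ for the $R_M$ reduced fractions $x=j/k\in(0,1)$. Store also $t_k$ and $t_k^\gamma/\Gamma(2-\beta)$ for $1\le k\le M$. Eq. (2.2) expresses $A$ rationally in these numbers. $\Box$

Under the assumptions of Theorem 3.2, the only asymptotic saving over dense storage is the factor $6/\pi^2$ obtained by reducing the fractions $j/k$.

**Remark 3.** Fix $\mathcal M$ and a length $L$ below the applicable lower bound. There are finitely many program graphs of that length, and our notion of representation includes limits. Hence there is an $\varepsilon>0$ such that no program of length $L$ computes a matrix within $\varepsilon$ of $\mathcal M$ or $\mathcal M^{-1}$. Some dependence of the cost on the tolerance, as in [9–11], is therefore necessary. We obtain no useful estimate of $\varepsilon$.

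**Remark 4.** If a method applies $A$, or solves a shifted system with $A$, separately for each of $N$ spatial components or modes, the operation bounds are multiplied by $N$. We do not claim this factor for general programs. For $N=M$, applying $A\otimes I_N$ is a matrix product, which takes $\mathcal O(M^{2.81})$ operations.

## 4. A piecewise geometric mesh and its exact solver

The lower bounds depend on the precise values of the nodes, whereas the error analysis uses only their sizes. This leaves room to choose better nodes.

Let $\lambda$ be the piecewise linear interpolant of $\log_2$ at $1,2,4,\dots$, so that

$$
\lambda(2^n+i)=n+i/2^n,\qquad 0\le i\le2^n.
$$

For any real $r\ge1$, define

$$
t_0=0,\qquad t_k=T\,2^{\,r(\lambda(k)-\lambda(M))},\quad 1\le k\le M.
\tag{4.1}
$$

We call $I_n=\{k\le M:2^n<k\le2^{n+1}\}$ the $n$th *level*. On it, $t_k/t_{k-1}$ has the constant value $q_n=2^{r/2^n}$. If $M$ is a power of two, (4.1) keeps the nodes of (1.2) with $k=1,2,4,\dots$ and fills the gaps geometrically.

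### 4.1. The error estimate

We have $0\le\log_2k-\lambda(k)<0.09$ and $\lambda(2k)=\lambda(k)+1$. Also, $\tau_k=(1-1/q_n)t_k$ on $I_n$. Consequently,

$$
t_k\asymp T(k/M)^r,\qquad \tau_k\asymp t_k/k,\qquad t_j\le t_k/2\quad\text{for }j\le k/2,
\tag{4.2}
$$

where the implied constants depend only on $r$. These properties suffice for the standard argument [2, 4], which we include for completeness.

**Theorem 4.1.** *Suppose that, in some norm, $\|(\theta I-B)^{-1}\|\le1/\theta$ for all $\theta>0$. Suppose also that the solution of (2.1) lies in $C[0,T]\cap C^2(0,T]$ and satisfies $\|\boldsymbol u^{(i)}(t)\|\le C_ut^{\beta-i}$ for $i=1,2$. Then the scheme (2.3) on the mesh (4.1) satisfies*

$$
\max_{k\le M}\|\boldsymbol u(t_k)-\boldsymbol u^k\|\le CM^{-\min\{r\beta,\,2-\beta\}},
$$

*where $C$ depends only on $\beta$, $r$, $T$ and $C_u$.*

**Proof.** Let $\boldsymbol\chi$ be the difference between $\boldsymbol u$ and its piecewise linear interpolant. Integration by parts gives the truncation error

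$$
\boldsymbol\rho^k=\frac{\beta}{\Gamma(1-\beta)}\int_0^{t_k}(t_k-s)^{-1-\beta}\boldsymbol\chi(s)\,ds.
$$

The errors $\boldsymbol e^k=\boldsymbol u(t_k)-\boldsymbol u^k$ satisfy

$$
(a_{kk}I-B)\boldsymbol e^k=\sum_{j=1}^{k-1}(a_{k,j+1}-a_{kj})\boldsymbol e^j+\boldsymbol\rho^k.
$$

The coefficients in the sum are nonnegative and add up to $a_{kk}-a_{k1}$. Moreover, $a_{k1}\ge t_k^{-\beta}/\Gamma(1-\beta)$. Induction therefore yields

$$
\max_k\|\boldsymbol e^k\|\le\Gamma(1-\beta)\max_kt_k^\beta\|\boldsymbol\rho^k\|.
\tag{4.3}
$$

On $(t_{j-1},t_j)$ we have

$$
\|\boldsymbol\chi(s)\|\le C\,t_j^\beta j^{-2}\,(t_j-s)/\tau_j .
$$

For $j\ge2$ this follows from the bound on $\boldsymbol u''$ and (4.2). For $j=1$ it follows from the bound on $\boldsymbol u'$ and the inequality $t_1^\beta-s^\beta\le t_1^{\beta-1}(t_1-s)$.

On the intervals with $j\le k/2$ we have $t_k-s\ge t_k/2$. They contribute at most $C\max_jt_j^\beta j^{-2}$ to $t_k^\beta\|\boldsymbol\rho^k\|$. On the remaining intervals,

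$$
\|\boldsymbol\chi(s)\|\le Ct_k^\beta k^{-2}\min\{1,(t_k-s)/\tau_k\}.
$$

They contribute at most $Ct_k^{2\beta}k^{-2}\tau_k^{-\beta}\le Ct_k^\beta k^{\beta-2}$. Thus

$$
t_k^\beta\|\boldsymbol\rho^k\|\le CM^{-r\beta}\max_{j\le M}j^{\,r\beta+\beta-2}=CM^{-\min\{r\beta,2-\beta\}},
$$

and (4.3) completes the proof. $\Box$

The resolvent assumption holds, for example, for the five-point Dirichlet Laplacian in both the Euclidean and the maximum norm.

### 4.2. A direct PinT solver for Eq. (2.4)

The kernel is homogeneous, and the levels lie on nested lattices in the variable $\log t$. As a result, the coupling between any two levels is a convolution.

**Lemma 4.1.** *Let $0\le\ell\le n$. There are numbers $c^{(n,\ell)}_\nu$, $|\nu|<2^n$, such that*

$$
a_{kj}=t_k^{-\beta}\,c^{(n,\ell)}_{\,i-2^{n-\ell}i'}\qquad\text{for }k=2^n+i\in I_n,\quad j=2^\ell+i'\in I_\ell .
\tag{4.4}
$$

**Proof.** Since $t_{j-1}=t_j/q_\ell$, Eq. (2.2) gives $a_{kj}=t_k^{-\beta}g_\ell(t_j/t_k)$ for $j\le k$, where

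$$
g_\ell(x)=\frac{(1-x/q_\ell)^\gamma-(1-x)^\gamma}{\Gamma(2-\beta)\,(1-1/q_\ell)\,x}.
$$

Furthermore, $\lambda(k)-\lambda(j)=n-\ell+(i-2^{n-\ell}i')/2^n$. Set $c_\nu^{(n,n)}=0$ for $\nu<0$. In all other cases, set

$$
c_\nu^{(n,\ell)}=g_\ell\big(2^{-r(n-\ell+\nu/2^n)}\big).\qquad\Box
$$

**Theorem 4.2.** *Let $\beta\in(0,1)$, $r\ge1$ and $M\ge2$, and use the mesh (4.1). After a setup that is independent of $B$, the following hold in exact arithmetic.*

*(i) Multiplication by $A$ takes $\mathcal O(M\log M)$ operations.*

*(ii) For every $B$ such that $\mathcal M$ is nonsingular, Eq. (2.4) can be solved with $\mathcal O(NM\log M)$ operations and one solve with each matrix $a_{kk}I-B$, $1\le k\le M$. These solves form $\lceil\log_2M\rceil+1$ rounds, and the solves within a round are independent.*

*The setup takes $\mathcal O(M\log M)$ evaluations of powers and $\mathcal O(M\log^2M)$ operations, given $\Gamma(2-\beta)$, and stores $\mathcal O(M\log M)$ numbers. All implied constants are absolute.*

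**Proof.** (i) For a vector $v$, put $d_j=v_j-v_{j-1}$ with $v_0=0$. Then $(Av)_k=\sum_ja_{kj}d_j$. The terms with $j=1$ cost $\mathcal O(M)$ operations in total. If the last level is incomplete, we pad $d$ with zeros.

By (4.4), the contribution of level $\ell$ to level $n$ is, up to the factors $t_k^{-\beta}$, part of a cyclic convolution of length $2^{n+1}$. Its input has the value $d_{2^\ell+i'}$ at position $2^{n-\ell}i'$ and zeros elsewhere. The discrete Fourier transform of this input at frequency $h$ is

$$
\widehat d^{(\ell)}_h=\sum_{i'=1}^{2^\ell}d_{2^\ell+i'}\exp\big(-2\pi\iota hi'/2^{\ell+1}\big).
$$

This expression is independent of $n$ and has period $2^{\ell+1}$ in $h$. One FFT of length $2^{\ell+1}$ therefore serves all $n\geq\ell$.

During the setup we compute the transforms $\widehat c^{(n,\ell)}$ of length $2^{n+1}$. For level $n$, we form

$$
\sum_{\ell=0}^n\widehat c^{(n,\ell)}_h\,\widehat d^{(\ell)}_h,\qquad 0\le h<2^{n+1},
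\tag{4.5}
$$

and apply one inverse FFT. This costs $\mathcal O((n+1)2^n)$ operations. Summing over $n$ proves (i). The same summation gives the stated storage and setup costs for the transforms $\widehat c^{(n,\ell)}$.

(ii) First solve for $\boldsymbol u^1$, and then treat the levels in order. Put $\boldsymbol d^1=\boldsymbol u^1$ and $\boldsymbol d^j=\boldsymbol u^j-\boldsymbol u^{j-1}$ for $j\ge2$. The equations on level $n$ are

$$
\sum_{j\in I_n}A_{kj}\boldsymbol u^j-B\boldsymbol u^k
=\boldsymbol b^k-\sum_{j=1}^{2^n}a_{kj}\boldsymbol d^j+a_{k,2^n+1}\boldsymbol u^{2^n},\qquad k\in I_n.
\tag{4.6}
$$

The right-hand side involves only earlier levels. Using (4.5) with $\ell<n$, we obtain it in $\mathcal O(N(n+1)2^n)$ operations.

By (4.4), the diagonal block of $A$ on $I_n$ is $\Theta W$. Here $\Theta=\operatorname{diag}(t_k^{-\beta})$, and $W$ is lower triangular Toeplitz with symbol

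$$
w(z)=(1-z)\sum_{\nu\ge0}c_\nu^{(n,n)}z^\nu,\qquad w_0=w(0)>0.
$$

All power series are taken modulo $z^{|I_n|}$. Put $\mu=q_n^\beta>1$, write $\log(w(z)/w_0)=\sum_{\nu\ge1}\omega_\nu z^\nu$, and define

$$
v(z)=\exp\Big(\sum_{\nu\ge1}\frac{\omega_\nu}{\mu^\nu-1}z^\nu\Big).
$$

Then $w(z)v(z)=w_0v(\mu z)$.

Let $V$ be the lower triangular Toeplitz matrix with symbol $v$. The matrix $\Theta^{-1}V\Theta$ has symbol $v(\mu z)$. Hence $WV=w_0\Theta^{-1}V\Theta$. Since $w_0t_k^{-\beta}=a_{kk}$, this means

$$
\Theta W=V\operatorname{diag}(a_{kk})_{k\in I_n}V^{-1}.
\tag{4.7}
$$

The series $v$ and $1/v$ are computed during the setup by Newton iteration, in $\mathcal O((n+1)2^n)$ operations [13].

Let $\boldsymbol g$ be the right-hand side of (4.6). By (4.7), the solution on level $n$ is obtained as follows:

$$
\begin{cases}
\boldsymbol z=(V^{-1}\otimes I_N)\,\boldsymbol g, & \text{Step (a)},\\
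(a_{kk}I-B)\,\tilde{\boldsymbol z}^k=\boldsymbol z^k,\quad k\in I_n, & \text{Step (b)},\\
(\boldsymbol u^k)_{k\in I_n}=(V\otimes I_N)\,\tilde{\boldsymbol z}, & \text{Step (c)}.
\end{cases}
$$

Steps (a) and (c) are Toeplitz products and cost $\mathcal O(N(n+1)2^n)$ operations. Step (b) is one round of independent solves. Its matrices are diagonal blocks of the block triangular matrix $\mathcal M$, so they are nonsingular. There are $\lceil\log_2M\rceil$ levels, and summing their costs proves (ii). $\Box$

For the five-point Laplacian on a rectangle, as in [12], the spatial solves are done by fast sine transforms. The total cost after the setup is then $\mathcal O(NM\log(NM))$. Theorem 4.2 also allows $B$ to be indefinite or not diagonalizable.

**Remark 5.** Theorem 4.2 is a statement about exact arithmetic, the model used in Section 3. Diagonalizations with nearly equal time steps are known to amplify rounding errors severely [19], and we claim no bound on the condition number of $V$. Neither part (i) nor the algorithm of the next section uses $V$.

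## 5. Extension to the semilinear form of Eq. (1.1)

With a nonlinear source and a time-dependent spatial matrix, the scheme becomes

$$
\sum_{j=1}^ka_{kj}(\boldsymbol u^j-\boldsymbol u^{j-1})=B_k\boldsymbol u^k+\boldsymbol G(t_k,\boldsymbol u^k),\qquad 1\le k\le M.
\tag{5.1}
$$

Step $k$ requires the solution of $a_{kk}\boldsymbol u^k-B_k\boldsymbol u^k-\boldsymbol G(t_k,\boldsymbol u^k)=\boldsymbol h^k$, where $\boldsymbol h^k$ is the history term.

**Theorem 5.1.** *Use the mesh (4.1), and assume that a solver for each step equation is available. Then (5.1) can be solved with one call to this solver per step and $\mathcal O(NM\log^2M)$ further operations, with no approximation of the history terms. The setup satisfies the bounds of Theorem 4.2.*

**Proof.** The influence of earlier levels is computed as in (4.6), at a total cost of $\mathcal O(NM\log M)$. Within level $n$, the coupling matrix is $\Theta W$ with $W$ Toeplitz, so the recursion of [5] applies. We solve the first half of the level recursively, pass its influence to the second half by one Toeplitz product, and solve the second half recursively.

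The cost $C(p)$ for $p$ steps satisfies

$$
C(p)\le C(\lfloor p/2\rfloor)+C(\lceil p/2\rceil)+\mathcal O(Np\log p).
$$

Hence level $n$ costs $\mathcal O(N(n+1)^22^n)$ operations. Summing over the levels proves the claim. $\Box$

This is the same order of cost as in [5, 6] for the uniform mesh.

## 6. Concluding remarks

For rational $\beta$ and rational $r\notin\{1,2\}$, the $L1$ matrix on the standard graded mesh admits no exact program of length $\mathcal O(M^{2-\epsilon})$ for any $\epsilon>0$. For the optimal grading and all but countably many $\beta$, even its storage is $(3/\pi^2+o(1))M^2$. This confirms the storage assertion of [12] for exact rational representations in these cases, while $r=2$ is an exception to it. The obstruction comes from the particular nodes $k^r$. On the mesh (4.1), the same scheme keeps its error bound under the assumptions of Theorem 4.1 and has exact quasi-linear solvers.

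Three questions remain open. For $r=2$ the storage is linear, but we do not know whether an exact quasi-linear program exists. We cannot remove the exceptional irrational parameters from Theorems 3.1 and 3.2. Finally, we have not studied the behaviour of the new algorithms in floating-point arithmetic, either theoretically or experimentally.

## References

[1] R. Metzler, J. Klafter, The random walk's guide to anomalous diffusion: a fractional dynamics approach, Phys. Rep. 339 (2000) 1–77.

[2] M. Stynes, E. O'Riordan, J. L. Gracia, Error analysis of a finite difference method on graded meshes for a time-fractional diffusion equation, SIAM J. Numer. Anal. 55 (2017) 1057–1079.

[3] H.-L. Liao, D. Li, J. Zhang, Sharp error estimate of the nonuniform L1 formula for linear reaction-subdiffusion equations, SIAM J. Numer. Anal. 56 (2018) 1112–1133.

[4] N. Kopteva, Error analysis of the L1 method on graded and uniform meshes for a fractional-derivative problem in two and three dimensions, Math. Comp. 88 (2019) 2135–2155.

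[5] E. Hairer, C. Lubich, M. Schlichte, Fast numerical solution of nonlinear Volterra convolution equations, SIAM J. Sci. Stat. Comput. 6 (1985) 532–541.

[6] R. Ke, M. K. Ng, H.-W. Sun, A fast direct method for block triangular Toeplitz-like with tri-diagonal block systems from time-fractional partial differential equations, J. Comput. Phys. 303 (2015) 203–211.

[7] X.-M. Gu, S.-L. Wu, A parallel-in-time iterative algorithm for Volterra partial integro-differential problems with weakly singular kernel, J. Comput. Phys. 417 (2020) 109576.

[8] X.-L. Lin, C. Li, S. Y. Hon, On the GMRES convergence theory of block α-circulant preconditioners for ParaDiag solvers with applications to evolutionary PDEs, arXiv:2612.23872.

[9] S. Jiang, J. Zhang, Q. Zhang, Z. Zhang, Fast evaluation of the Caputo fractional derivative and its applications to fractional diffusion equations, Commun. Comput. Phys. 21 (2017) 650–678.

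[10] W. McLean, Fast summation by interval clustering for an evolution equation with memory, SIAM J. Sci. Comput. 34 (2012) A3039–A3056.

[11] X. Hu, C. Rodrigo, F. J. Gaspar, Using hierarchical matrices in the solution of the time-fractional heat equation by multigrid waveform relaxation, arXiv:1706.07632.

[12] Y.-L. Zhao, X.-M. Gu, A. Ostermann, A preconditioning technique for an all-at-once system from Volterra subdiffusion equations with graded time steps, arXiv:2007.14636.

[13] P. Bürgisser, M. Clausen, M. A. Shokrollahi, Algebraic Complexity Theory, Springer, Berlin, 1997.

[14] V. Shoup, R. Smolensky, Lower bounds for polynomial evaluation and interpolation problems, Comput. Complexity 6 (1996/97) 301–311.

[15] J. von zur Gathen, V. Strassen, Some polynomials that are hard to compute, Theoret. Comput. Sci. 11 (1980) 331–335.

[16] S. V. Lokam, Complexity lower bounds using linear algebra, Found. Trends Theor. Comput. Sci. 4 (2009) 1–155.

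[17] J. D. Talman, Numerical Fourier and Bessel transforms in logarithmic variables, J. Comput. Phys. 29 (1978) 35–48.

[18] Y. Maday, E. M. Rønquist, Parallelization in time through tensor-product space-time solvers, C. R. Math. Acad. Sci. Paris 346 (2008) 113–118.

[19] M. J. Gander, S.-L. Wu, T. Zhou, Time parallelization for hyperbolic and parabolic problems, arXiv:2503.13526.

[20] L. J. Mordell, On the linear independence of algebraic numbers, Pacific J. Math. 3 (1953) 625–630.
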